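# Optimal Online Healthcare Rationing with Dynamic Utilities in Large Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganesh, Ghosal, Prakash and Nimbhorkar study the online allocation of vaccines under daily supplies and daily category quotas, with utilities discounted by a factor $\delta$ per day. They show that a greedy algorithm is $(1+\delta)$-competitive. We determine the optimal randomized competitive ratio in the limit of large supplies and quotas. We do so for every $\delta$, and more generally for every known curve of utilities over time, monotone or not.

The ratio is attained by a greedy algorithm that draws one lottery number per agent and allocates whole doses. On an instance of any size, it misses this guarantee by at most the utility of one agent per category per day. When utilities are non-increasing, it is non-wasteful, and no agent gains by hiding days or categories.

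Under geometric discounting, the optimal large-market ratio is $1+\delta/(1+2\sqrt\delta)$ for $\delta\le 0.569$, and $e/(e-1)-\Theta(\sqrt{1-\delta})$ as $\delta\to1$. For $\delta\le1/4$, a second algorithm, which we do not claim to be efficient or strategy-proof, attains the optimal ratio with no assumption on market size.

## 1 Introduction

Scarce medical resources are often rationed through reserve categories, such as health workers or the elderly [2, 14]. A vaccination campaign must repeat this decision every day. Doses perish, people can attend only on some days, and the benefit of treatment depends on when it is given.

Ganesh et al. [9] model these features with *dynamic utilities*. Their online algorithm maximizes each day's utility, and has competitive ratio exactly $1+\delta$ when there are only daily constraints. Following Aziz and Brandl [2], they ask that an allocation rule

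1. serve agents only through categories for which they are eligible,
2. give agents no reason to hide categories or available days, and
3. leave no dose unused that a waiting agent could receive.

Their analysis is tight for their algorithm, but it leaves open how much welfare an online rule has to lose, and whether these principles add to the loss. We answer both questions for large markets. The unavoidable loss is given by a formula involving only the utility curve of a single agent. For non-increasing utilities, the three principles cost nothing.

### 1.1 Related Work

Karp, Vazirani and Vazirani [10] proved that $e/(e-1)$ is the optimal ratio for online bipartite matching. Aggarwal et al. [1] extended this to vertex weights by perturbing each weight once at random. Our algorithm uses their template, and our hard instances use the nested sets of [10].

The closest result is due to Feng and Niazadeh [7]. For $K$ undiscounted batches, they show that the best obtainable fraction of the optimum is $1-(1-1/K)^K$. Their algorithm is fractional, and they round it when the offline vertices have large budgets. Here the offline vertices are people who need one dose each, so that assumption fails. The two-batch case was treated in [8]; see [11, 13] for recent developments. Ma and Simchi-Levi [12] obtain tight ratios for resources with several known prices when requests arrive one at a time. Decaying edge weights are studied in [15], in a model where demand can be retained.

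We borrow three further ideas. Splitting utility into payment and surplus, and comparing with a run in which one agent is deleted, come from [4, 5]. Buying just enough to remain competitive is the threat-based principle of El-Yaniv et al. [6]. Defining prices through overdemanded sets goes back to Demange, Gale and Sotomayor [3].

### 1.2 Our Model

There is a set $A$ of agents, a set $C$ of categories, and days $1,\dots,D$. Agent $a$ is eligible for the categories in $E_a\subseteq C$. On day $t$, at most $s_t$ agents can be served, and at most $q_{c,t}$ of them through category $c$. Supplies and quotas are integers. Each agent is served at most once, on a day when she is available.

The planner assigns each agent a nonzero *utility curve* $w_a\in\mathbb R_{\ge0}^D$. Serving her on day $t$ yields $w_a(t)$. **Model 1** of [9] is the case $w_a(t)=\alpha_a\delta^{t-1}$, with priority factors $\alpha_a>0$ and $0<\delta<1$. We do not consider the overall quotas of their Model 2.

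Availability is fixed in advance and revealed one day at a time. Write ALG for the utility of an online algorithm and OPT for the offline optimum. The algorithm has *competitive ratio* $1/\gamma$ if $\mathbb E[\mathrm{ALG}]\ge\gamma\,\mathrm{OPT}$ on all instances considered.

An instance is *$B$-large* if every nonzero supply and quota is at least $B$. This places no restriction on the agents or on the numbers of days and categories.

### 1.3 Our Contributions

Fix a curve $w$ and $\gamma\in(0,1]$. A *$\gamma$-chain* is a sequence of steps $(t_1,u_1),\dots,(t_K,u_K)$ with
$$t_1<\dots<t_K,\qquad 0=u_0<u_1<\dots<u_K,\qquad u_i\le\gamma w(t_i).$$
Its *load* is
$$\sum_{i=1}^K\frac{u_i-u_{i-1}}{u_i+(1-\gamma)w(t_i)}.$$
Define
$$\Gamma(w)=\max\{\gamma\in(0,1]:\text{ every $\gamma$-chain has load at most }1\}.$$

The condition holds for $\gamma\le1/D$, since each summand is at most $\gamma$. It is preserved when $\gamma$ decreases. It is also preserved under increasing limits, as one sees by rescaling the $u_i$. So the maximum exists.

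**Theorem 1.** *Let an optimal allocation serve the set $O$ of agents, with $o\in O$ served on day $t_o$. Let $O_{c,t}$ be the agents it serves through $c$ on day $t$.*

*(i) On every instance, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{ALG}]\ \ge\ \sum_{o\in O}\Gamma(w_o)\,w_o(t_o)\ -\sum_{c,t:\,O_{c,t}\neq\emptyset}\ \max_{o\in O_{c,t}}w_o(t).$$

*(ii) On every $B$-large instance, it satisfies*
$$\mathbb E[\mathrm{ALG}]\ge\Big(\min_a\Gamma(w_a)-3/\sqrt B\Big)\mathrm{OPT}.$$

*(iii) For every curve $w$, every $\gamma>\Gamma(w)$ and every $B$, each randomized online algorithm has $\mathbb E[\mathrm{ALG}]<\gamma\,\mathrm{OPT}$ on some $B$-large instance. The instance has one category, supplies known in advance, and the curve $w$ for all agents.*

**Theorem 2.** *Suppose all curves are non-increasing. For every outcome of its lottery, Algorithm 1 respects eligibility and serves as many waiting agents as possible each day. No agent is served earlier, or served when she otherwise would not be, by hiding days or categories.*

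For example, let $w$ equal $1$ on $K$ days and $0$ elsewhere. By the AM–GM inequality, the largest load is $K(1-(1-\gamma)^{1/K})$ for $\gamma<1$. Hence $\Gamma(w)=1-(1-1/K)^K$. In large markets, the bound of [7] is therefore attainable with unit demands and whole doses, even when different agents have different sets of $K$ days.

For Model 1, put $\Gamma(\delta)=\inf_D\Gamma(1,\delta,\dots,\delta^{D-1})$.

**Theorem 3.** *Consider Model 1 with an unrestricted number of days.*

*(i) The optimal competitive ratio on $B$-large instances tends to $1/\Gamma(\delta)$ as $B\to\infty$. The limit is attained by daily greedy allocation after each priority factor is multiplied, once, by an independent random number whose law depends only on $\delta$.*

*(ii) With $m_i=\prod_{j\le i}(1-y_j)$,*
$$1-\Gamma(\delta)=\sup\ \frac{m_k\,(y_1+\dots+y_k)}{m_k+\sum_{i=1}^k\delta^{-(k+1-i)}(m_{i-1}-m_i)},\tag{1}$$
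*where the supremum is over $k\ge1$ and $y_1,\dots,y_k\in(0,1)$ with sum at most $1$.*

*(iii) If $\delta(1+\sqrt\delta)\le1$, that is, $\delta\le0.5698\ldots$, then*
$$\frac1{\Gamma(\delta)}=1+\frac{\delta}{1+2\sqrt\delta}.$$

*(iv) As $\delta\to1$, we have $\Gamma(\delta)=1-1/e+(c_0+o(1))\sqrt{1-\delta}$, where $c_0=\frac{\sqrt2}{e}\int_0^1\sqrt{1-e^{-x}}\,dx\approx0.302$.*

Our last result needs no assumption on market size.

**Theorem 4.** *On all instances of Model 1:*

*(i) An online algorithm with the properties in Theorem 2 obtains, in expectation, at least a fraction $1-\frac{1}{e(1+\ln(1/\delta))}$ of OPT.*

*(ii) For $\delta\le1/4$, the optimal competitive ratio of randomized online algorithms, with no requirement on incentives or running time, is exactly $1+\delta/(1+2\sqrt\delta)$.*

The table compares competitive ratios. The two approximate entries are numerical evaluations of (1) and are not used in any proof. The experiments of [9] take $\delta=0.95$.

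| $\delta$ | 0.25 | 0.5 | 0.8 | 0.95 |
|---|---|---|---|---|
| Greedy [9] | 1.25 | 1.5 | 1.8 | 1.95 |
| All instances (Theorem 4) | 1.125 | 1.278 | 1.431 | 1.539 |
| Large-market optimum | 1.125 | 1.207 | ≈1.32 | ≈1.44 |

## 2 Online Algorithm for Dynamic Utilities

*Outline of the Algorithm:* Each agent receives a lottery number. Together with her utility curve, it determines a score for each day, which we call her *bid*. Each day, agents are admitted greedily in order of their bids. No money changes hands. Prices and payments appear only in the analysis.

### 2.1 Bids

Fix an agent with curve $w$, and put $\gamma=\Gamma(w)$. For $0<u\le\gamma w(t)$, let $X_t(u)$ be the supremum of the loads of $\gamma$-chains whose last step is $(t,u)$. Put $X_t(u)=0$ for $u\le0$.

By the definition of $\Gamma$, we have $X_t\le1$. Raising the last value of a chain shows that $X_t$ is non-decreasing. Multiplying all its values by $\lambda\in(0,1]$ shows that
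$$X_t(\lambda u)\ge\lambda X_t(u).\tag{2}$$
In particular, $X_t$ is continuous at positive arguments.

Draw $U$ uniformly from $[0,1]$, and define
$$b(t)=\sup\{p\ge0:\ U<X_t(\gamma w(t)-p)\},\qquad \sup\emptyset=0 .$$
Then $0\le b(t)\le\gamma w(t)$, and for all $p\ge0$,
$$b(t)>p\iff U<X_t(\gamma w(t)-p).\tag{3}$$
From (2) and (3),
$$\Pr[\,0<b(t)\le\zeta\gamma w(t)\,]\le\zeta\qquad(0<\zeta<1).\tag{4}$$

If $\gamma<1$, the denominators in a load are bounded away from zero, so $X_t$ is also continuous at $0$. The bids then have no positive atoms. If $\gamma=1$, the curve has only one positive entry, because any chain with two steps would have load greater than $1$.

The following lemma shows that these bids do well against every sequence of prices.

**Lemma 1.** *Fix prices $\theta_1,\dots,\theta_D\in[0,\infty]$. Let $\tau$ be the first day $j$ with $b(j)>\theta_j$, or $\infty$ if there is none. Put $G_t=\mathbb E[(w(\tau)-\theta_\tau)\mathbf 1_{\tau<t}]$. For every $t$ and every $0\le p\le\gamma w(t)$,*
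$$G_t+(w(t)-p)\Pr[\tau\ge t,\ b(t)>p]\ \ge\ \gamma w(t)-p .$$

*Proof.* We use induction on $t$. The sequence $G_t$ is non-negative and non-decreasing. For $j<t$, put $v_j=\gamma w(j)-\theta_j$. Then $G_t\ge v_j$: this is trivial if $v_j\le0$, and otherwise follows from the statement for day $j$ with $p=\theta_j$. By (3), the event $\tau<t$ is the event $U<x$, where $x=\max_{j<t}X_j(v_j)$, with $x=0$ if $t=1$.

Let $u=\gamma w(t)-p$. We may assume $u>G_t$. The step $(t,u)$ can then be appended to the empty chain, or to any chain ending in $(j,v_j)$ with $j<t$. Its denominator is $u+(1-\gamma)w(t)=w(t)-p$. Hence
$$1\ge X_t(u)\ge x+\frac{u-G_t}{w(t)-p}.$$
The probability in the statement equals $X_t(u)-x$, and the claim follows. ∎

### 2.2 The algorithm

Call $t$ a *peak day* for $a$ if $w_a(t)\ge w_a(j)$ for all $j>t$. For a non-increasing curve, every day is a peak day. A set of agents is *feasible* on day $t$ if its members can be assigned to eligible categories within that day's supply and quotas.

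> **Algorithm 1: Online allocation with a single lottery**
>
> 1. Independently for each agent $a$, draw $U_a$ and form her bids $b_a(t)$.
> 2. On each day $t$:
>    - The *candidates* are the available, unserved agents who have a positive bid or for whom $t$ is a peak day.
>    - Scan the candidates in decreasing order of bid, breaking ties by a fixed order. Accept a candidate if the accepted set remains feasible.
>    - Serve the accepted agents, called the *winners*, through a feasible assignment. The other candidates are *losers*.

We treat the one-variable functions $X_t$ as given exactly. Each feasibility test is a flow computation. The algorithm uses no information about future supplies or quotas.

The feasible sets form a matroid, namely a truncation of a transversal matroid. Write $\operatorname{rk}$ for its rank function. A set $S$ *spans* $a$ if $\operatorname{rk}(S\cup\{a\})=\operatorname{rk}(S)$. A candidate loses exactly when the candidates before her span her. Deleting a loser changes no other decision.

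**Lemma 2.** *Fix all bids and an agent $o$. Let $S_t$ and $S'_t$ be the candidates on day $t$ in the actual run and in the run without $o$. Then $S'_t\subseteq S_t$. If $o$ is not served before day $t$, then $S'_t=S_t\setminus\{o\}$.*

*Proof.* An agent who loses in a set of candidates also loses in every larger set. By induction on the days, everyone still unserved in the run without $o$ is also unserved in the actual run. As long as $o$ does not win, deleting her changes no decision. ∎

### 2.3 Prices for one day

Fix a day with supply $s\ge1$, and drop the index $t$. For $Z\subseteq C$ and a set $S$ of agents, put
$$q(Z)=\sum_{c\in Z}q_c,\qquad \kappa(Z)=\min\{s,q(Z)\},\qquad e_S(Z)=|\{a\in S:E_a\subseteq Z\}|-\kappa(Z).$$
The max-flow min-cut theorem gives $\max_Ze_S(Z)=|S|-\operatorname{rk}(S)$. The function $e_S$ is supermodular, so its maximizers are closed under intersection. Let $Z(S)$ be the smallest maximizer.

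**Lemma 3.** *(a) If $S\subseteq S'$, then $Z(S)\subseteq Z(S')$.*

*(b) An agent $a\in S$ is spanned by $S-a$ if and only if $E_a\subseteq Z(S)$.*

*Proof.* (a) Put $Z=Z(S)$ and $Z'=Z(S')$. Then
$$e_S(Z)-e_S(Z\cap Z')\le e_{S'}(Z)-e_{S'}(Z\cap Z')\le e_{S'}(Z\cup Z')-e_{S'}(Z')\le0.$$
Thus $Z\cap Z'$ maximizes $e_S$, so $Z\subseteq Z'$.

(b) The agent is spanned exactly when deleting her lowers the maximum of $e_S$ by one. This happens exactly when every maximizer contains $E_a$. ∎

Now let $S$ be a set of candidates. For $z\ge0$, let $S^z$ be those who bid more than $z$. The *threshold* of an agent $a$ is
$$\theta_a(S)=\sup\{z\ge0:\ S^z-a\text{ spans }a\},\qquad\sup\emptyset=0.$$
It does not depend on her own bid. Winners have $b_a\ge\theta_a(S)$, and losers have $b_a\le\theta_a(S)$. Let $P$ be the sum of the winners' thresholds.

A category $c$ is *congested at $z$* if $c\in Z(S^z)$ or $q(Z(S^z))\ge s$. By Lemma 3(a), these values of $z$ form an initial interval. Its length is the *price* $\pi_c(S)$.

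To compare with another allocation, fix a feasible set $Q$ and a feasible assignment $o\mapsto c(o)$ of its members. Call $o\in Q$ *critical* if she is a loser in $S$ and $b_o>\pi_{c(o)}(S-o)$.

**Lemma 4.**

*(a) Adding candidates does not decrease any price.*

*(b) If $a\in S$ and $c\in E_a$, then $\pi_c(S)\ge\min\{b_a,\theta_a(S)\}$.*

*(c) $\displaystyle\sum_{o\in Q}\pi_{c(o)}(S)\le\int_0^\infty\kappa(Z(S^z))\,dz\le P$.*

*(d) Critical agents are assigned to distinct categories.*

*(e) In a $B$-large instance, the bids of the critical agents sum to at most $2P/B$.*

*Proof.* (a) This follows from Lemma 3(a).

(b) For $z<\min\{b_a,\theta_a(S)\}$, the agent lies in $S^z$ and is spanned by $S^z-a$. By Lemma 3(b), $c\in Z(S^z)$.

(c) Fix $z$ and put $Z=Z(S^z)$. By feasibility, at most $\kappa(Z)$ members of $Q$ are assigned to categories congested at $z$.

The set $S^z$ is a prefix of the scanning order, so it contains exactly $e_{S^z}(Z)$ losers. It also contains $e_{S^z}(Z)+\kappa(Z)$ agents with $E_a\subseteq Z$. At least $\kappa(Z)$ of these agents are therefore winners, and their thresholds are at least $z$ by Lemma 3(b). Integrating both counts over $z$ proves (c).

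(d) Let $o,o'$ be distinct critical agents with $b_o\le b_{o'}$. Since $o'$ still loses in $S-o$, part (b) gives
$$\pi_{c(o')}(S-o)\ge b_{o'}\ge b_o>\pi_{c(o)}(S-o).$$
Hence $c(o)\ne c(o')$.

(e) Suppose $k\ge1$ critical agents bid more than $z$, and let $o$ have the lowest bid among them. Choose $z'$ with $\max\{z,\pi_{c(o)}(S-o)\}<z'<b_o$, and put $Z'=Z((S-o)^{z'})$.

In $S-o$, the category $c(o)$ is not congested at $z'$, so $q(Z')<s$. The other $k-1$ agents still lose in $S-o$, so their categories lie in $Z'$ by Lemma 3(b). These categories are distinct and have nonzero quotas. Therefore
$$(k-1)B\le q(Z')=\kappa(Z')\le\kappa(Z(S^z)).$$
Also $c(o)\in Z(S^z)$, so $B\le\kappa(Z(S^z))$. Thus $k\le2\kappa(Z(S^z))/B$. Integrate over $z$ and apply (c). ∎

### 2.4 Charging scheme

Split the utility of each winner into a *payment*, equal to her threshold, and a *surplus*, equal to the rest. Both are non-negative, since her threshold is at most her bid. Unserved agents have surplus zero.

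Each day, apply Lemma 4 to the assignment made by the optimal allocation. An agent $o\in O_{c,t}$ charges
$$\chi_o=(\text{surplus of }o)+\pi_c(S_t).$$
By Lemma 4(c), the payments cover the prices charged. Hence $\sum_{o\in O}\chi_o\le\mathrm{ALG}$ in every run.

**Lemma 5.** *For every $o\in O_{c,t}$,*
$$\mathbb E\big[\chi_o+w_o(t)\mathbf 1_{o\text{ is critical}}\big]\ge\Gamma(w_o)\,w_o(t).$$

*Proof.* Write $w=w_o$ and $\gamma=\Gamma(w)$, and assume $w(t)>0$. Condition on the lottery numbers of all other agents. This fixes the run without $o$.

Let $\theta_j=\theta_o(S'_j)$ if $o$ is available on day $j$ and $s_j\ge1$, and let $\theta_j=\infty$ otherwise. By Lemma 2, these are the thresholds she faces until she is served. Put $p=\pi_c(S'_t)$. Lemmas 2 and 4(a) give $\pi_c(S_t)\ge p$ for every value of $U_o$. We may therefore assume $p<\gamma w(t)$.

We apply Lemma 1 to the prices $\theta_j$. Before day $t$, a tie $b_o(j)=\theta_j>0$ has probability zero. Indeed, either her bids have no positive atoms, or $t$ is her only day of positive utility. A zero bid can win only on a peak day with $\theta_j=0$.

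*Case 1: Some peak day $j<t$ has $\theta_j=0$.* Take the first such day. No zero bid of $o$ wins before it. Lemma 1 for day $j$ and price $0$ shows that her expected surplus is at least $\gamma w(j)\ge\gamma w(t)$.

*Case 2: There is no such day.* Almost surely, $o$ is served before day $t$ exactly when $\tau<t$, and her surplus is then $w(\tau)-\theta_\tau$.

Consider the event $F=\{\tau\ge t,\ b_o(t)>p\}$. On $F$, she is a candidate and $S_t-o=S'_t$. If she wins, Lemma 4(b) gives $\pi_c(S_t)\ge\theta_t$, so $\chi_o\ge w(t)$. If she loses, she is critical. In both cases, the quantity inside the expectation is at least $w(t)$.

Outside $F$, that quantity is at least $(w(\tau)-\theta_\tau)\mathbf 1_{\tau<t}+p$. Its expectation is thus at least
$$G_t+p+(w(t)-p)\Pr[F],$$
which is at least $\gamma w(t)$ by Lemma 1. ∎

*Proof of Theorem 1(i) and (ii).* Summing Lemma 5 gives
$$\mathbb E[\mathrm{ALG}]\ge\sum_{o\in O}\Gamma(w_o)w_o(t_o)-\mathbb E\sum_{o\text{ critical}}w_o(t_o).\tag{5}$$
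By Lemma 4(d), each $O_{c,t}$ contains at most one critical agent. This proves (i).

For (ii), put $\gamma=\min_a\Gamma(w_a)$ and $\zeta=\sqrt{2/B}$. We may assume $\zeta<\gamma$. Every critical agent has a positive bid. By (4), those with $b_o(t_o)\le\zeta\Gamma(w_o)w_o(t_o)$ contribute at most $\zeta\,\mathrm{OPT}$ to the last term of (5).

Each remaining critical agent has $w_o(t_o)\le b_o(t_o)/(\zeta\gamma)$. By Lemma 4(e), their bids sum to at most $2\,\mathrm{ALG}/B$. Therefore
$$\Big(1+\frac2{B\zeta\gamma}\Big)\mathbb E[\mathrm{ALG}]\ge(\gamma-\zeta)\mathrm{OPT}.$$
Since $2/(B\zeta)=\zeta$, this gives $\mathbb E[\mathrm{ALG}]\ge(\gamma-2\zeta)\mathrm{OPT}$. Finally, $2\zeta\le3/\sqrt B$. ∎

### 2.5 Tight example

We turn any chain of load greater than $1$ into a hard instance.

*Proof of Theorem 1(iii).* We may assume $\gamma\le1$. Among the $\gamma$-chains with load greater than $1$, take one with the fewest steps, and call its load $L$. Put
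$$w_i=w(t_i),\qquad p_i=\gamma w_i-u_i\ge0,\qquad n_i=\frac1{w_i-p_i}.$$
Then $L=\sum_i n_i(u_i-u_{i-1})$. If $n_i\le n_{i+1}$, deleting step $i$ would not decrease the load. Hence $n_1>\dots>n_K$.

Let $M$ be large, $N_i=\lfloor Mn_i\rfloor$ and $N_{K+1}=0$. Start with a set $A_1$ of $N_1$ agents, and let $A_{i+1}$ be a uniformly random subset of $A_i$ of size $N_{i+1}$. On day $t_i$, the available set is $A_i$. The supply and the single quota both equal $d_i=N_i-N_{i+1}$. Other days have no supply. The instance is $B$-large when $M$ is large enough.

Serving $A_i\setminus A_{i+1}$ on day $t_i$ shows that
$$\gamma\,\mathrm{OPT}\ge\sum_i(u_i+p_i)d_i=\sum_iN_i(u_i-u_{i-1})+\sum_ip_id_i\ge ML-u_K+\sum_ip_id_i.$$

Let an online algorithm serve $f_i\le d_i$ agents in expectation on day $t_i$. Given the history through that day, $A_K$ is a uniformly random subset of $A_i$ of size $N_K$. So the expected number of members of $A_K$ served on that day is $f_iN_K/N_i$. Nobody is served twice, so $\sum_if_i/N_i\le1$. Consequently
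$$\mathbb E[\mathrm{ALG}]=\sum_i\frac{f_i}{n_i}+\sum_ip_if_i\le M+\sum_ip_id_i.$$
For large $M$, this is smaller than the bound on $\gamma\,\mathrm{OPT}$. Some fixed choice of the nested sets therefore gives the required instance. ∎

## 3 Strategy-proofness of the online algorithm

*Proof of Theorem 2.* Eligibility holds by construction. Every day is a peak day, so all available, unserved agents are candidates. The winners form a maximal feasible subset of them. By the matroid property, this subset has maximum size.

Fix the lottery and an agent $o$. Neither the bids nor the run without $o$ depend on her reports. By Lemma 2, she is served on the first reported day on which she can be feasibly added to the winners preceding her in that run. Hiding a day removes one such opportunity. Hiding a category cannot make an infeasible addition feasible. ∎

## 4 The Optimal Ratio for Model 1

*Proof of Theorem 3(i).* The lower bound is Theorem 1(iii) with $D$ large.

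For the algorithm, use $\gamma=\Gamma(\delta)$, which lies in $(0,1)$ by part (ii). When defining $X_t$, extend the curve $\alpha_a\delta^{t-1}$ to all integer days. Up to shifting and scaling, every chain is a chain for a finite horizon, so $X_t\le1$. Since earlier days have larger utility, $X_t(u)\le u/((1-\gamma)w_a(t))$ for $u>0$. Thus $X_t$ is continuous at $0$, and Sections 2.1–2.4 apply unchanged with this $\gamma$.

By shift and scale invariance, $X_t(u)$ now depends only on $u/w_a(t)$. The bids therefore have the form $b_a(t)=\alpha_a\beta_\delta(U_a)\delta^{t-1}$ for a single function $\beta_\delta$. This is daily greedy allocation with priority factors $\alpha_a\beta_\delta(U_a)$. ∎

In the rest of this section, write $\varepsilon=1-\gamma\in(0,1)$ and $w_i=w(t_i)$. Let $y_i$ be the $i$th summand of a chain's load. It is non-decreasing in $u_i$, and $u_i\le\gamma w_i$, so
$$y_i\le\gamma-u_{i-1}/w_i,\quad\text{with equality if }u_i=\gamma w_i.\tag{6}$$

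*Proof of Theorem 3(ii).* Let $\Phi(y)$ be the fraction in (1), and let $x=y_1+\dots+y_k$. The definition of $y_i$ reads $u_i(1-y_i)=u_{i-1}+\varepsilon w_iy_i$. Multiplying by $m_{i-1}$ and summing gives
$$u_km_k=\varepsilon\sum_{i\le k}w_i(m_{i-1}-m_i).$$
Since $w_i/w_{k+1}\ge\delta^{-(k+1-i)}$, inequality (6) yields
$$y_{k+1}\le1-\varepsilon x/\Phi(y).\tag{7}$$
Equality holds when the days are consecutive and $u_{k+1}=\gamma w_{k+1}$.

Suppose some chain has load greater than $1$. Its shortest prefix with this property has $k+1\ge2$ steps, with $x\le1$ and $y_{k+1}>1-x$. By (7), $\varepsilon<\Phi(y)$.

Conversely, suppose $\varepsilon<\Phi(y)$. Define $u_1,\dots,u_k$ from $y$ on consecutive days, and put $u_{k+1}=\gamma w_{k+1}$. Equality in (7) gives $y_{k+1}>1-x\ge0$. Thus the $u_i$ are increasing and satisfy $u_i\le\gamma w_{k+1}\le\gamma w_i$. They form a chain of load greater than $1$.

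So $\gamma>\Gamma(\delta)$ exactly when $1-\gamma<\sup\Phi$. Since $0<\Phi(y)\le xe^{-x}\le1/e$, this proves (1), and $1-1/e\le\Gamma(\delta)<1$. ∎

*Proof of Theorem 3(iii).* Put $\sigma=\sqrt\delta$ and $\varepsilon=\delta/(1+\sigma)^2$. Taking $k=1$ and $y_1=\sigma/(1+\sigma)$ in (1) gives $\Gamma(\delta)\le1-\varepsilon$. It remains to show that every $(1-\varepsilon)$-chain has load at most $1$.

Define the concave function
$$H(v)=\begin{cases}v/(1+v),&0\le v\le\sigma,\\ (v+\delta)/(1+\sigma)^2,&v\ge\sigma.\end{cases}$$
The second piece is the tangent to the first at $\sigma$. We prove by induction that a chain with $K$ steps has load at most $\min\{1,H(v)\}$, where $v=u_K/(\varepsilon w_K)$.

Let $v'$ be the corresponding value for the first $K-1$ steps, with $v'=0$ if $K=1$. Their load is at most $H(v')$. By (6),
$$y_K\le1-\varepsilon-\frac{\varepsilon v'}{\delta}=1-\frac{v'+\delta}{(1+\sigma)^2}\le1-H(v').$$
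So the total load is at most $1$.

For the other bound, we may assume $H(v)<1$, that is, $1+v<2(1+\sigma)$. Then $d=\delta(1+v)$ is at most $(1+\sigma)^2$. Since $y_K\le v/(1+v)-v'/d$, the load is at most
$$\frac v{1+v}+\max_{z\ge0}\Big(H(z)-\frac zd\Big)=\frac v{1+v}+\big(\max\{0,1-d^{-1/2}\}\big)^2.$$

Put $r=(1+v)/(1+\sigma)$. The hypothesis $\delta(1+\sigma)\le1$ gives $d\le r$. If $r\le1$, the last term vanishes and we are done. Otherwise it is at most
$$\frac{(r-1)^2}{r(1+\sqrt r)^2}\le\frac{(r-1)^2}{r(1+\sigma)}=H(v)-\frac v{1+v}.$$
This completes the induction. Finally, $1/(1-\varepsilon)=1+\delta/(1+2\sigma)$. ∎

*Proof of Theorem 3(iv).* Put $\eta=\ln(1/\delta)$, $x_i=y_1+\dots+y_i$, and $I(x)=\int_0^x\sqrt{1-e^{-z}}\,dz$.

Since $\delta^{-j}\ge1+j\eta$, the denominator in (1) is at least $1+\eta\sum_i(1-m_i)$. Also $m_i\le e^{-x_i}$ and $m_k\le\exp(-x-\sum_iy_i^2/2)$. By AM–GM and comparison with an integral,
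$$\Phi(y)\le\frac{xe^{-x}}{1+\sum_i\big(y_i^2/2+\eta(1-e^{-x_i})\big)}\le\frac{xe^{-x}}{1+\sqrt{2\eta}\,I(x)}.$$
As $\eta\to0$, any maximizer of the last expression on $[0,1]$ tends to $1$. Hence $e\sup\Phi\le1-\sqrt{2\eta}\,(I(1)+o(1))$.

For the reverse inequality, fix $\xi>0$. Take $y_i=\sqrt{2\eta(1-e^{-x_{i-1}}+\xi)}$, shortening the last step so that $x=1$. Then $y_i=O(\sqrt\eta)$ and $k=O(1/\sqrt\eta)$, with constants depending on $\xi$. Expanding (1) gives
$$e\,\Phi(y)=1-\sum_i\Big(\frac{y_i^2}2+\eta(1-e^{-x_{i-1}})\Big)+O(\eta)\ge1-\sum_iy_i^2-O(\eta).$$
Here $\sum_iy_i^2=\sqrt{2\eta}\int_0^1\sqrt{1-e^{-z}+\xi}\,dz+O(\eta)$. Let $\eta\to0$ and then $\xi\to0$, and use $\eta\sim1-\delta$. ∎

## 5 Algorithms for Model 1 with Small Quotas

### 5.1 A guarantee for every discount factor

*Proof of Theorem 4(i).* Put $\lambda=1+\ln(1/\delta)$ and $f(x)=e^{\lambda(x-1)}$. Run Algorithm 1 with the bids $b_a(t)=w_a(t)(1-f(U_a))$. At $\lambda=1$, this is the perturbation of [1]. Lemma 2 and the proof of Theorem 2 apply to these bids.

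This time each winner pays her bid. An agent $o$ served on day $t$ in the optimal allocation charges her surplus plus
$$\psi_o=\sup\{z\ge0:S_t^z\text{ spans }o\}.$$
The agents served optimally on day $t$ form a feasible set. So at most $\operatorname{rk}(S_t^z)$ of them are spanned by $S_t^z$. This rank is the number of winners bidding more than $z$. Integrating over $z$ shows that the payments cover the $\psi_o$.

Condition on the other agents' lottery numbers. Let $w=w_o(t)$ and $\theta=\theta_o(S'_t)$. By Lemma 2, $\psi_o\ge\theta$. If $o$ wins on day $t$, then $\psi_o$ is at least her bid, so she charges at least $w$.

Let $x=\Pr[b_o(t)>\theta]$, so that $\theta\ge w(1-f(x))$. Up to null events, she is served before day $t$ when $U_o$ is below some cutoff. Let $x'$ be the minimum of that cutoff and $x$, and put $y=x-x'$. For $U_o<x'$, her surplus is at least $wf(U_o)/\delta$. For $x'<U_o<x$, she wins on day $t$.

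Her expected charge, divided by $w$, is therefore at least
$$\frac1\delta\int_0^{x'}f+y+(1-y)(1-f(x))
=1-\frac1{e\lambda}+e^{\lambda x'}\Big(\frac1{e\lambda}-(1-y)e^{-\lambda(1-y)}\Big).$$
The bracket is non-negative because $ze^{-\lambda z}\le1/(e\lambda)$. Summing over $o$ proves the claim. ∎

### 5.2 The exact ratio for $\delta\le1/4$

This algorithm balances service probabilities through a concave objective, in the spirit of [7, 8].

*Proof of Theorem 4(ii).* The lower bound follows from Theorem 3. For the algorithm, put
$$\sigma=\sqrt\delta\le\tfrac12,\qquad h_0=\frac1{1+\sigma},\qquad\gamma=\Gamma(\delta)=(1+2\sigma)h_0^2.$$

Each agent has a deterministic account $G$, initially zero. At the start of a day, let $w$ be her utility for that day and $h$ the probability that she is still unserved. Put $\ell=G/w+h-\gamma$. We maintain
$$\ell\ge0\qquad\text{and}\qquad h\ell\ge(\max\{0,h-h_0\})^2.\tag{8}$$
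Initially $h=1$ and $\ell=1-\gamma=(1-h_0)^2$, so (8) holds.

*The daily rule.* For $0\le y<h$, define $g(y)=w\max\{0,1-\ell/(h-y)\}$. Put $g(h)=0$ if $\ell>0$, and $g(h)=w$ if $\ell=0$. This function is continuous and non-increasing.

Consider all randomized rules that choose a feasible set of available agents from the realized set of unserved agents. Their vectors of service probabilities form a compact convex set $Y$, determined by the input seen so far. Use a rule whose vector $y\in Y$ maximizes $\sum_a\int_0^{y_a}g_a$. For each agent, put $b=g(y)$ and update her account to $G'=G+y(w-b)$.

*The guarantee.* Let $Q$ be the set served optimally today. Serving the unserved members of $Q$ is one of the permitted rules. First-order optimality therefore gives
$$\sum_ay_ab_a\ge\sum_{o\in Q}h_ob_o.$$
Moreover, every agent satisfies
$$G'+hb=G+yw+(h-y)b\ge G+w(h-\ell)=\gamma w.\tag{9}$$
The expected utility is the sum of the final accounts plus all the terms $y_ab_a$. Accounts never decrease, so $\mathbb E[\mathrm{ALG}]\ge\gamma\,\mathrm{OPT}$.

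*The invariant.* The next day's values are $h'=h-y$ and $\ell'=G'/(\delta w)+h'-\gamma$. If $G'\ge\delta\gamma w$, then $\ell'\ge h'$ and (8) holds. By (9), this covers $b=0$. It also covers $h\le h_0$, since then
$$G'/w\ge\gamma-h_0=\sigma h_0^2\ge\delta\gamma.$$

In the remaining case, $h=h_0(1+\sigma\phi)$ with $0<\phi\le1$, and $h'(w-b)=w\ell$. Hence $h'G'/w=h\ell+h'(\gamma-h)$. Write $h'=\rho h_0$. By (8), $h\ell\ge\delta\phi^2h_0^2$, and so
$$\frac{h'\ell'}{h_0^2}\ge\phi^2+\rho\Big(\frac{1-\phi}{\sigma}-2\Big)+\rho^2\ge(\rho-\phi)^2\ge(\max\{0,\rho-1\})^2.$$
The middle step uses $\sigma\le1/2$. Here $h'>0$, because $\ell>0$ and $b>0$. This proves (8) for the next day. ∎

## 6 Conclusion

In large markets with daily supplies and quotas, the best online guarantee is determined by the chains of a single utility curve. If every chain has load at most one, the loads define a lottery that attains the guarantee. A chain of larger load gives an instance on which no algorithm attains it. For non-increasing utilities, the optimal rule also satisfies the three principles adopted in [9].

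The exact ratio for arbitrary quotas when $\delta>1/4$ remains open. Our results also do not address overall quotas, which link the feasible sets of different days.
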